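# Earning (1−ε) of the Universal Portfolio's Wealth in Nearly Linear Time and Small Memory on Long Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Vempala showed that a randomized algorithm can earn $1-\epsilon$ times the wealth of Cover's universal portfolio, on $n$ stocks over $T$ days, in time polynomial in $n$, $T$ and $1/\epsilon$. Their algorithm stores the whole market and rereads it at every step of a random walk. We obtain the same guarantee with memory and time per day polynomial in $n$, $1/\epsilon$ and $\log T$, and with total time $\tilde O(nT)+\mathrm{poly}(n,1/\epsilon,\log T)$. On long markets this is the time needed to read the prices, up to a logarithmic factor.

The algorithm is randomized and is given $T$, and its costs are counted in real arithmetic. It works on every market that is fixed in advance. A variant with $O(n^2T)$ in place of $\tilde O(nT)$ works on markets that react to the investor. The algorithm sometimes earns far more than the universal portfolio. We show that staying within a factor of two of that portfolio's wealth on *both* sides takes $\Omega(\min\{T/n^2,\,2^n/\sqrt n\})$ bits of memory, for even $n$ and $T>24n^2$.

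## 1. Introduction

An investor who follows a constant rebalanced portfolio (CRP) fixes a share of wealth for each stock and restores those shares every day. Cover's UNIVERSAL algorithm [4] earns the average wealth of all CRPs. After $t$ days this average is at least $(t+1)^{-(n-1)}$ times the wealth of the best CRP [5]. In other words, its *regret*, the logarithm of the ratio of the two wealths, is at most $(n-1)\ln(t+1)$.

Kalai and Vempala [10] gave the first polynomial-time algorithm that earns $1-\epsilon$ times as much as UNIVERSAL. Its cost per day has been estimated at $\tilde O(n^4(T+n)^{14})$ [8]. Better random walks [12, 14] lower the exponents, but each step still evaluates the wealth of a CRP over the entire history.

Other work gained speed by settling for a weaker guarantee. In the table, times and memories omit logarithmic factors, and $T\ge n$.

| Algorithm | Guarantee | Total time | Memory |
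|---|---|---|---|
| Kalai–Vempala [10] | $(1-\epsilon)\cdot$UNIVERSAL | $\mathrm{poly}(n,T,1/\epsilon)$ | $nT$ |
| Soft-Bayes [15] | regret $O(\sqrt{nT\log n})$ | $nT$ | $n$ |
| BISONS [17] | regret $O(n^2\log^2T)$ | $\mathrm{poly}(n)\,T$ | $\mathrm{poly}(n)$ |
| VB-FTRL [8] | regret $O(n\log T)$ | $n^2T^2$ | $nT$ |
| Jouanne, Santoni and Scullin [9] | regret $O(n\log T)$ | $n^5T$ | $\mathrm{poly}(n)$ |
| This paper | $(1-\epsilon)\cdot$UNIVERSAL | $nT+\mathrm{poly}(n/\epsilon)$ | $\mathrm{poly}(n/\epsilon)$ |

A constant in a regret bound is an exponent in wealth. The constants in [8] and [9] are at least $30$, so these bounds allow the investor to end with a $T^{-\Omega(n)}$ fraction of UNIVERSAL's wealth. A worst-case regret bound also promises nothing extra on the markets where UNIVERSAL does better than its worst case.

We show that speed does not require this loss. Our randomized algorithm is given $T$, and on any market fixed in advance it earns, with high probability, at least $1-\epsilon$ times UNIVERSAL's wealth at all times. In particular its regret is at most $(n-1)\ln(t+1)+2\epsilon$. Once $T$ exceeds a fixed polynomial in $n/\epsilon$, it averages $\tilde O(n)$ real arithmetic operations per day. The degree of that polynomial is large. To our knowledge, no earlier algorithm for general $n$ has this guarantee with a cost per day that is even sublinear in $T$.

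The algorithm does not approximate UNIVERSAL's portfolio, and Section 7 shows that doing so takes a great deal of memory. It keeps a short summary of the past and places three small side bets. If the market moves in a way that makes the summary unreliable, or expensive to maintain, one of the bets wins enough to put the algorithm ahead of *every* CRP. It can then forget the past and start again.

Several ingredients are known. Quadratic summaries and the determinant argument come from the Online Newton Step [7]. Restarts paid for by negative regret are due to Luo, Wei and Zheng [13], and our linear bonus is adapted from BISONS [17]. The closest work is [9], which merges uninformative days into a matrix, stores the others, and restarts when a sum of squares grows large. We also use the shrinking argument of Blum and Kalai [1], and sketching and row sampling as in [16, 3]. Our contribution is to apply such devices to Cover's own distribution at a total cost of $\epsilon$ in log-wealth, and to follow that distribution while rarely sampling from it.

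## 2. Notation and Definitions

A market is a sequence of nonzero vectors $x_1,\dots,x_T\in\mathbb R_+^n$, where $x_t^j$ is the factor by which stock $j$ changes on day $t$. Portfolios are points of the simplex $\Delta=\{b\in\mathbb R^n_+:\sum_j b^j=1\}$, and $\mu$ is the uniform distribution on $\Delta$. A *trade* is a vector whose coordinates sum to zero. The CRP $b$, and a strategy that holds $p_s$ on day $s$, have wealths
$$P_t(b)=\prod_{s\le t}b\cdot x_s,\qquad W_t=\prod_{s\le t}p_s\cdot x_s .$$

We charge one operation for each arithmetic step, comparison, square root, logarithm, exponential, or uniform or Gaussian random number. Except in Section 7, memory is the number of real numbers stored.

Fix $n\ge2$, $T\ge1$ and $\epsilon,\eta\in(0,\frac12)$. Let $C_0$ be a large absolute constant, and let $N$ be the least integer with $N\ge 2$ and $N\ge C_0\,n\ln(NT/\eta)/\epsilon$. Thus $N$ is of order $(n/\epsilon)\log(nT/\epsilon\eta)$. Put
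$$\ell=\ln\frac{NT}{\eta},\qquad \omega=\frac{n\ell}{N},\qquad \tau=\frac1{NT},\qquad r=3N^4,\qquad \delta=N^{-14},\qquad B=N^{30}.$$
Then $1/N\le\omega\le\epsilon/C_0$. In the error estimates, constants hidden by $O(\cdot)$ do not depend on $C_0$.

## 3. Universal portfolios

**Definition 1 (UNIVERSAL).** *On day $t+1$, UNIVERSAL holds the mean of the distribution proportional to $P_t\,d\mu$. Its wealth is $U_t=\int P_t\,d\mu$.*

As in [10], it helps to stay away from the boundary. Let $\Delta'=\{b\in\Delta: b^j\ge\tau\text{ for all }j\}$, with uniform distribution $\mu'$. The map $b\mapsto(1-n\tau)b+\tau\mathbf 1$ carries $\mu$ to $\mu'$ and loses at most a factor $1-n\tau$ each day. Hence
$$\int P_t\,d\mu'\ \ge\ (1-n\tau)^T\,U_t\ \ge\ (1-\omega)\,U_t. \tag{1}$$

## 4. An Efficient Strategy

Time is divided into *epochs*, and each epoch into *rounds*. In a round the algorithm computes a reference portfolio $u$, and usually trades near $u$ for a *block* of days. Each day of the block is recorded as
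$$w_t=\frac{x_t}{u\cdot x_t}-\mathbf 1 .$$
Thus $w_t\cdot u=0$, and a portfolio $b$ earns $1+w_t\cdot b$ times as much as $u$ that day. Summing over the days of the current epoch, define
$$\phi(b)=\sum_t\ln(1+w_t\cdot b),\qquad V=\sum_t\ln(1+w_t\cdot p_t).$$
So far in the epoch, the CRP $b$ has earned $e^{\phi(b)-V}$ times as much as the algorithm.

The algorithm stores $V$ and an approximation $\Psi$ of the concave function $\phi$. It also stores a positive vector $m$ and a positive definite matrix $A$. These define a convex *bonus* $h$, a log-density $F$, and a convex set $K$:
$$h(b)=\frac{m\cdot b}{N}+\frac{b^\top Ab}{N^7},\qquad F=\Psi+h,\qquad K=\{b\in\Delta':h(b)\le N\}.$$

They also define a measure of size for price movements. Let $M=A+\mathrm{diag}(m)^2$. Let $f_1,\dots,f_{n-1}$ be a basis of the trades that is orthonormal with respect to $M$, and let $J=\sum_if_if_i^\top$. We use the seminorm
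$$\|w\|^2=w^\top Jw=\max\{(w\cdot d)^2: d\text{ a trade},\ d^\top Md\le1\}.$$

Let $R_0=O(\sqrt{nT\log n})$ be an integer that bounds the regret of Soft-Bayes (Section 5.2). We call the algorithm S-UNIVERSAL, since it works from a summary.

**S-UNIVERSAL$(\epsilon,\eta,T)$**

Begin each epoch with $m=\mathbf 1$, $A=I$, $\Psi(b)=-|b|^2/N^4$, $V=0$ and $b^\circ=\mathbf 1/n$. Repeat the following round.

1. Compute $K$, $M$ and $J$, which stay fixed for the round. Draw $N^{O(1)}$ samples from the distribution $\rho$ on $K$ with density proportional to $e^F$. Let $u$ be their mean and $S$ their covariance matrix.
2. (*Raise.*) If $m^ju^j<1$ for some $j$, multiply one such $m^j$ by $1+1/N$ and go to step 4. No day passes.
3. (*Block.*) Otherwise let $\Gamma=S+J/N$. Number the coming days $1,2,\dots$, and write $g_t=\sum_{s\le t}w_s$ and $v_t=\sum_{s\le t}\|w_s\|^2$.
   - On day $t$ hold $p_t=u+\Gamma g_{t-1}$, and update $V$.
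   - Stop after the first day $k$ with $\|g_k\|^2+v_k>\delta^2$. The earlier days of the block are called *quiet*.
   - With $Q=\sum_{t<k}w_tw_t^\top$ and $D=Q+w_kw_k^\top$, set
   $$\Psi(b):=\Psi(b)+g_{k-1}\cdot b-\tfrac12b^\top Qb+\ln(1+w_k\cdot b),\qquad A:=A+D .$$
4. (*Test.*) Find $b^\circ\in K$ with $\Psi(b^\circ)\ge\max_K\Psi-1$. If $\Psi(b^\circ)\le V-3$, end the epoch.

Once $R_0$ epochs have ended, run Soft-Bayes for the remaining days.

As written, a day in a block costs $O(n^2)$ operations. Section 6 reduces this to $O(n\ell)$.

## 5. Analysis

**Theorem 2.** *(a) Run S-UNIVERSAL, implemented as in Section 6, on any market fixed in advance. With probability at least $1-\eta$,*
$$W_t\ge(1-\epsilon)\,U_t\qquad\text{for all }t\le T,$$
*and the algorithm uses $N^{O(1)}$ memory, $N^{O(1)}$ operations on any one day, and $O(nT\ell)+N^{O(1)}$ operations in total.*

*(b) For the algorithm as written in Section 4, the same holds with $O(n^2T)$ in place of $O(nT\ell)$, even if each $x_t$ is chosen after seeing $p_1,\dots,p_t$.*

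### 5.1 Analysis Overview

We keep $\int_Ke^{F-V}d\mu'$ below $1+O(\omega)$. During a block the mean of the distribution moves by about $Sg_t$, and the portfolio follows this movement without new samples. The three side bets play the following roles.

- The linear bonus lets us discard portfolios that could have beaten the reference by a large factor on a single day. On those that remain, every day contributes curvature to $\Psi$.
- The quadratic bonus lets us discard portfolios on which the Taylor approximation of quiet days could fail.
- The term $J/N$ in $\Gamma$ bets that a trend will continue. It covers the error made in each block, and it forces the epoch to end within $B$ blocks.

Each bet costs $O(\omega)$ over a whole epoch. Each completed epoch gains a factor $e$ on every CRP in $\Delta'$. After $R_0$ epochs the lead is large enough to pay for the regret of Soft-Bayes, so the expensive steps are run only $N^{O(1)}\sqrt T$ times.

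### 5.2 Summary of known results

**Theorem 3** ([12] for sampling, [6] for maximization). *Let $K$ be a convex body of dimension at most $n$ and diameter at most $H$ that contains a given ball of radius $1/H$. Let $F$ be concave on $K$ with $\max F-\min F\le H$. Suppose we have a separation oracle for $K$ and can evaluate $F$ and its gradient. Then one can sample from the density proportional to $e^F$ on $K$, within variation distance $\zeta$, in time polynomial in $n$, $\log H$ and $1/\zeta$. One can also find deterministically a point of $K$ at which $F\ge\max F-1$, in time polynomial in $n$ and $\log H$.*

We use two more results.

*The Brascamp–Lieb inequality* [2]. Let $b$ have density proportional to $e^F$ on a convex set, where $-\nabla^2F\succeq G$ for a fixed positive definite matrix $G$. Then $\mathrm{Var}(w\cdot b)\le w^\top G^{-1}w$.

*Soft-Bayes* [15]. Given $T$, this deterministic algorithm uses $O(n)$ memory and $O(n)$ operations per day, and has regret $O(\sqrt{nT\log n})$ on every market. The bound also holds for shorter markets, since they can be padded with days $x_t=\mathbf 1$.

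### 5.3 Approximation suffices

We analyze a version of the algorithm in which several quantities are only approximate. Write $\mathbb E$ for expectation over $b\sim\rho$. The conditions are as follows.

**(C1)** In each round, for every vector $w$,
$$|\mathbb E\,w\cdot(b-u)|\le\delta^3\|w\|,\qquad \big|w^\top Sw-\mathbb E\,(w\cdot(b-u))^2\big|\le\delta^3\|w\|^2 .$$

**(C2)** The quantity $\|g_t\|^2+v_t$ is at most $2\delta^2$ on quiet days, and at least $\delta^2/2$ on the last day of a block.

**(C3)** The matrix $Q$ equals $\sum_{t<k}c_tw_tw_t^\top$ with $0\le c_t\le T$, and every trade $d$ satisfies
$$\Big|d^\top Qd-\sum_{t<k}(w_t\cdot d)^2\Big|\le\delta^3\,d^\top Md .$$

**(C4)** The portfolio is $p_t=u+d_t$, where $d_t$ is a trade with $|w\cdot d_t|\le2N^{-5}\|w\|$ for all $w$. Moreover, at all times,
$$\Big|\sum_tw_t\cdot(d_t-\Gamma g_{t-1})\Big|\le\frac{4\ell}N+\frac1{N^2}\sum_t\|w_t\|^2 .$$
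These sums run over the epoch so far, and each day uses the quantities of its own block.

**Theorem 4.** *As long as (C1)–(C4) hold, every epoch has the following properties.*

1. *On every day, $\int e^{\phi-V}d\mu'\le1+O(\omega)$.*
2. *If the epoch ends, then $\phi\le V-1$ throughout $\Delta'$.*
3. *It has at most $B$ blocks and $O(Nn\ell)$ raises. Steps 1 and 4 meet the hypotheses of Theorem 3 with $H=(NT)^{O(1)}$.*

We first collect some elementary facts. The definition of the seminorm gives
$$\|w\|^2\le w^\top A^{-1}w,\qquad \|w\|^2\le\sum_j(w^j/m^j)^2,\qquad\|w+\mathbf 1\|=\|w\|. \tag{2}$$
On $K$ we have $m\cdot b\le N^2$ and $b^\top Ab\le N^8$, so $b^\top Mb\le2N^8$. Since $u\in K$, it follows that
$$(b-u)^\top M(b-u)\le r^2,\qquad |w\cdot(b-u)|\le r\|w\|\qquad(b\in K). \tag{3}$$
In particular $w^\top\Gamma w\le10N^8\|w\|^2$.

During a block, $0\le1+w_t^j\le1/u^j\le\min\{m^j,1/\tau\}$ and $\sum_ju^j(1+w^j_t)=1$. With (2), this gives
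$$\|w_t\|\le1,\qquad \tau\le 1+w_t\cdot b\le N^2\quad(b\in K). \tag{4}$$
By (C4) and (2), $|d_t^j|\le2N^{-5}/m^j\le u^j/2$. So $p_t$ is a portfolio, with all coordinates at least $\tau/2$.

A coordinate $m^j$ is raised only when $m^j<1/\tau$, so an epoch has $O(Nn\ell)$ raises. Finally, $h$ only grows during an epoch, so the sets $K$ only shrink.

In Lemmas 5–7 and Corollary 8, assume that at most $B$ blocks of the epoch have begun. For a completed block let $\lambda=\min\{1,\mathrm{tr}(A^{-1}D)\}$, with $A$ taken before the update.

**Lemma 5.** *Over the epoch, $\sum\lambda=O(n\ell)$ and $\sum_t\|w_t\|^2=O(n\ell)$. At all times,*
$$V=\sum_tw_t^\top\Gamma g_{t-1}+O(\omega).$$

**Proof.** Since $|w_t|^2\le n/\tau^2$, we always have $\mathrm{tr}A\le n+nT^2/\tau^2$. Hence $\ln\det A=O(n\ell)$. A block multiplies $\det A$ by at least $1+\mathrm{tr}(A^{-1}D)\ge e^{\lambda/2}$, which proves the first bound.

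Applying (C3) to each $f_i$, and then (2), gives
$$v_k\le\mathrm{tr}(JD)+n\delta^3\le\mathrm{tr}(A^{-1}D)+n\delta^3 .$$
Also $v_k\le2$, by (C2) and (4). Thus $v_k\le2\lambda+n\delta^3$. An unfinished block contributes at most $2\delta^2$, and $B\delta^3\le1$, so the second bound follows.

Day $t$ adds $\ln(1+w_t\cdot d_t)=w_t\cdot d_t+O(N^{-10}\|w_t\|^2)$ to $V$. The last claim now follows from (C4). □

**Lemma 6.** *At the start of a round, and again after its update, the following hold on that round's set $K$:*
$$|\Psi-\phi|=O(\omega),\qquad-\nabla^2\Psi\succeq \frac A{N^4},\qquad-\nabla^2F\succeq\frac A{2N^4}.$$

**Proof.** A point $b\in K$ lies in all the earlier sets $K$ of the epoch. On a quiet day, (3) gives $|w_t\cdot b|\le r\|w_t\|\le2r\delta$. The second-order Taylor expansion of $\ln(1+w_t\cdot b)$ therefore has error at most $2r^3\delta\|w_t\|^2=O(N^{-2}\|w_t\|^2)$. By Lemma 5 these errors sum to $O(\omega)$.

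Since $Qu=0$, we have $b^\top Qb=(b-u)^\top Q(b-u)$. By (C3) and (3), the use of $Q$ adds an error of at most $r^2\delta^3$ per block, or $Br^2\delta^3=9N^{-4}$ in all. The initial value of $\Psi$ adds at most $N^{-4}$.

Initially $-\nabla^2\Psi=2I/N^4$. A block adds $Q+w_kw_k^\top/(1+w_k\cdot b)^2$ to this matrix, and by (4) the added term is at least $D/N^4$. The bound for $F$ follows because $\nabla^2h=2A/N^7$. □

The main lemma compares the growth of the integral with the algorithm's gain.

**Lemma 7.** *Let $F$ and $F^+$ be the log-densities before and after a round's update. For a raise, $\ln\mathbb E\,e^{F^+-F}\le4/N^2$. For a block,*
$$\ln\mathbb E\,e^{F^+-F}\ \le\ \sum_{t\le k}w_t^\top\Gamma g_{t-1}-\frac{\delta^2}{8N}+\frac{v_k+12\lambda}{N}.$$

**Proof.** For a raise, $F^+-F=m^jb^j/N^2$, which lies in $[0,1]$ on $K$. By (C1) and (2), $\mathbb E\,m^jb^j\le m^ju^j+\delta^3\le2$. The bound follows from $e^y\le1+2y$ on $[0,1]$.

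For a block, write
$$a=g_{k-1}\cdot b,\qquad q=\sum_{t<k}(w_t\cdot b)^2,\qquad z=w_k\cdot b,\qquad X=a-\tfrac12b^\top Qb .$$
Then $e^{F^+-F}=e^X(1+z)\exp(b^\top Db/N^7)$. On $K$, by (C2), (C3) and (3),
$$|a|\le2r\delta,\qquad q\le2r^2\delta^2,\qquad|z|\le r\|w_k\|,\qquad X=a-q/2+O(r^2\delta^3).$$

*The cost of the bonus.* By (4), $e^X(1+z)\le2N^2$ and $b^\top Db\le2N^4$. Each $w_t$ is orthogonal to $u$, so Lemma 6, the Brascamp–Lieb inequality and (C1) give
$$\mathbb E(w_t\cdot b)^2\le3N^4\,w_t^\top A^{-1}w_t .$$
Together these bounds show that $\mathbb E\,b^\top Db\le3N^4\lambda$. Hence
$$\mathbb E\,e^{F^+-F}\le\mathbb E\,e^X(1+z)+4N^{-5}\,\mathbb E\,b^\top Db\le\mathbb E\,e^X(1+z)+\frac{12\lambda}N. \tag{5}$$

*The growth due to the market.* Let $\sigma^2=\|g_k\|^2+v_k$, so that $\sigma^2\ge\max\{\delta^2/2,\|w_k\|^2\}$. Expanding the exponential gives
$$e^X(1+z)=1+(a+z)+\Big(\frac{a^2-q}2+az\Big)+O\big(r^3\delta^2(\delta+\|w_k\|)\big).$$
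The error term is $O(r^3\delta\sigma^2)=O(\sigma^2/N^2)$. Since $\|g_k\|\le2$, condition (C1) gives $\mathbb E(a+z)=O(\delta^3)$. By (C1) and polarization, the expectation of the second bracket is within $O(\delta^3)$ of
$$\tfrac12\Big(g_{k-1}^\top Sg_{k-1}-\sum_{t<k}w_t^\top Sw_t\Big)+w_k^\top Sg_{k-1}=\sum_{t\le k}w_t^\top Sg_{t-1}.$$
Therefore
$$\mathbb E\,e^X(1+z)=1+\sum_{t\le k}w_t^\top Sg_{t-1}+O(\sigma^2/N^2). \tag{6}$$

*The bet on the trend.* We have $S=\Gamma-J/N$ and
$$\sum_{t\le k}w_t^\top Jg_{t-1}=\tfrac12\big(\|g_k\|^2-v_k\big)=\tfrac12\sigma^2-v_k .$$
Substitute this into (6). For large $N$, the term $-\sigma^2/(2N)$ absorbs the error and leaves at most $-\sigma^2/(4N)\le-\delta^2/(8N)$. Now apply (5) and $\ln y\le y-1$. □

**Corollary 8.** *At the start of a round, and again after its update, if $i$ blocks are complete then*
$$\ln\int_Ke^F\,d\mu'\le V+O(\omega)-\frac{i\,\delta^2}{8N}.$$

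**Proof.** Initially $F\le2/N$. An update multiplies the integral by $\mathbb E\,e^{F^+-F}$, and shrinking $K$ can only lower it. The raises contribute $O(Nn\ell)\cdot4/N^2=O(\omega)$ to the logarithm. For the blocks, sum Lemma 7 and use Lemma 5. □

It remains to account for the portfolios that were discarded.

**Proof (of Theorem 4).** Call a round *sound* if the following hold at its start:

- (i) fewer than $B$ blocks are complete;
- (ii) $h(b^\circ)\le N/2$ and $\phi(b^\circ)\ge V-4$;
- (iii) $\phi(b)\le V-N/2$ for every $b\in\Delta'$ with $h(b)=N$.

The first round is sound, since $h\le2/N$ and $\phi=V=0$. Suppose that all rounds up to and including the current one are sound. Then the lemmas apply, and we proceed in four steps.

*The maximum of $F$.* For a suitable $H=(NT)^{O(1)}$, both before and after the update, we have $h\le H$ on $\Delta'$, and $\Psi$ and $F$ vary by at most $H$ on $K$. This follows from $m^j\le2/\tau$, the bound on $\mathrm{tr}A$, Lemma 6, and $|\phi|\le T\ln(1/\tau)$.

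By (ii) and the convexity of $h$, the set $K$ contains $b^\circ+(\Delta'-b^\circ)/H$. So it contains a known ball of radius $1/(2nH)$, and Theorem 3 applies.

For any $b\in K$, concavity gives $F\ge F(b)-1$ on the set $b+(K-b)/H$, whose $\mu'$-measure is at least $H^{-2n}$. Thus $F(b)\le\ln\int_Ke^Fd\mu'+O(n\ell)$. Since $n\ell=\omega N$, Corollary 8 shows that after the update
$$F\le V+\frac N{100}-\frac{i\,\delta^2}{8N}\qquad\text{on }K. \tag{7}$$

*Portfolios outside $K$.* Over the quiet days of the round, $\phi$ changes on $K$ by at most $|g_t\cdot b|+\sum_{s\le t}(w_s\cdot b)^2=O(r\delta)$. By Lemma 5, $V$ changes by
$$\tfrac12\Big(g_t^\top\Gamma g_t-\sum_{s\le t}w_s^\top\Gamma w_s\Big)+O(\omega)=O(\omega).$$

Let $b\in\Delta'\setminus K$. The segment from $b^\circ$ to $b$ contains a point $b'$ whose bonus at the start of the round is exactly $N$. By (ii) and (iii), at the start of the round and after each quiet day,
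$$\phi(b')\le V-N/2+1<\phi(b^\circ).$$
Since $\phi$ is concave, $\phi(b)\le\phi(b')$. The last day of the block raises $\phi(b)-V$ by at most $\ln(2/\tau)\le\ell$, because $p_k^j\ge\tau/2$. So throughout the round,
$$\phi\le V-N/4\qquad\text{on }\Delta'\setminus K. \tag{8}$$

*The wealth.* At the start of the round and after its update, Lemma 6 and Corollary 8 give $\int_Ke^{\phi-V}d\mu'\le1+O(\omega)$. The same holds on quiet days, since we have just seen that $\phi-V$ moves by $O(\omega)$ on $K$. By (8), the rest of $\Delta'$ contributes at most $e^{-N/4}$. This proves property 1.

*The test.* If the epoch ends, then $\Psi\le V-2$ on $K$, and so $\phi\le V-1$ on $K$. Together with (8), this proves property 2.

Otherwise the new point $b^\circ$ has $\Psi(b^\circ)>V-3$, and hence $\phi(b^\circ)\ge V-4$. By (7),
$$0\le h(b^\circ)=F(b^\circ)-\Psi(b^\circ)\le\frac N{100}+3-\frac{i\,\delta^2}{8N}.$$
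This gives (ii) for the next round. It also gives (i), because $B\delta^2/(8N)=N/8$. A point $b\in\Delta'$ whose updated bonus equals $N$ lies in the current $K$, so (7) gives $\phi(b)\le F(b)-N+1\le V-N/2$. This is (iii). The next round is therefore sound, and property 3 follows by induction. □

## 6. The time per day

We now show how to meet (C1)–(C4) cheaply. Each probability below is conditional on a past in which no condition has failed.

**The moments.** By Theorem 4, $F$ is a quadratic plus at most $B$ logarithms, so it can be stored and evaluated at cost $N^{O(1)}$. Theorem 3 then yields independent samples, each within any prescribed variation distance $N^{-O(1)}$ of $\rho$, at cost $N^{O(1)}$.

For $b\in K$, the coordinates of $b-b^\circ$ in the basis $f_i$ are at most $r$ in absolute value. By Hoeffding's inequality, $N^{O(1)}$ samples estimate all their first and second moments to within $\delta^3/(10nr)$, except with probability $e^{-4\ell}$. This implies (C1).

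The algorithm of Section 4 satisfies (C2)–(C4) automatically, with $c_t=1$ and $d_t=\Gamma g_{t-1}$. Since (C1) holds for all $w$ at once, this version needs no assumption on how the market is chosen.

For the faster version, let the market be fixed in advance. We change three operations.

**The stopping rule.** At the start of a block, draw a suitably scaled Gaussian matrix $\Pi$ with $O(\ell)$ rows, and form $\Pi\,[f_1\cdots f_{n-1}]^\top$. Applying this matrix to $w$ takes $O(n\ell)$ operations, and the squared length of the result estimates $\|w\|^2$.

The market and $u$ determine the vectors $w_t$ and $g_t$ for all remaining days before $\Pi$ is drawn. By the chi-squared tail bound, all these estimates are correct within a factor of two, except with probability $e^{-4\ell}$. We end the block when the estimate of $\|g_t\|^2+v_t$ exceeds $\delta^2$. This gives (C2).

**The matrix $Q$.** Let $s_t$ be the estimate of $\|w_t\|^2$, and let $L=N^3/\delta^6$. On a quiet day, add $w_tw_t^\top/\pi_t$ to $Q$ with probability
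$$\pi_t=\min\{1,\max\{1/T,\,Ls_t\}\},$$
and otherwise add nothing.

Condition on $\Pi$, which fixes the block. The error in $f_i^\top Qf_j$ is a sum of independent centered terms. Each is at most $2/L$ in absolute value, and their total variance is at most $2v_{k-1}/L\le1/L$. By Bernstein's inequality, all these errors are $O(\sqrt{\ell/L})\le\delta^3/n$, except with probability $e^{-4\ell}$. This gives (C3).

The expected number of additions in a block is at most $1+L\delta^2$. By the Chernoff bound there are at most $L$, except with probability $e^{-4\ell}$. They cost $N^{O(1)}$ operations per block.

**The portfolio.** At the start of a block, write $\Gamma=\sum_{i=1}^n\xi_i\xi_i^\top$. The $\xi_i$ are trades, because $\Gamma\mathbf 1=0$. Each day choose a fresh uniform index $i$ and set
$$d_t=n\,(\xi_i\cdot g_{t-1})\,\xi_i .$$
This takes $O(n)$ operations, and its mean is $\Gamma g_{t-1}$. Since $(\xi_i\cdot w)^2\le w^\top\Gamma w$,
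$$|w\cdot d_t|\le10nN^8\|g_{t-1}\|\,\|w\|\le2N^{-5}\|w\|.$$

The vector $w_t$ does not depend on the day's index. So the terms $Y_t=w_t\cdot(d_t-\Gamma g_{t-1})$, stopped at the first failure of a condition, are martingale differences with $|Y_t|\le4N^{-5}\|w_t\|$. By Hoeffding's lemma, the two processes
$$\exp\Big(\pm N\sum_tY_t-8N^{-8}\sum_t\|w_t\|^2\Big)$$
are supermartingales over the epoch. By the maximal inequality, each ever exceeds $e^{4\ell}$ with probability at most $e^{-4\ell}$. This gives (C4).

**Proof (of Theorem 2).** An epoch cannot end before it has completed a block. Hence there are at most $T+1$ epochs and $O(N^2T)$ rounds. The probability that any of the events above fails is $O(N^2Te^{-4\ell})\le\eta$. If a failure leads to an undefined step or an infeasible portfolio, the algorithm holds $\mathbf 1/n$ from then on. Suppose that there is no failure.

By Theorem 4, in each completed epoch the algorithm earns at least $e$ times as much as every CRP in $\Delta'$. On any day of any epoch, therefore,
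$$\frac1{W_t}\int P_t\,d\mu'\le\int e^{\phi-V}d\mu'\le1+O(\omega).$$
If $R_0$ epochs end, the algorithm leads every CRP in $\Delta'$ by a factor $e^{R_0}$. Soft-Bayes gives back at most this factor, so $P_t\le W_t$ on $\Delta'$ from then on. In both cases (1) gives $W_t\ge(1-O(\omega))U_t$. This is at least $(1-\epsilon)U_t$ when $C_0$ is large enough.

An epoch has $N^{O(1)}$ rounds. It uses $N^{O(1)}$ memory, and $N^{O(1)}$ operations beyond the daily cost. The daily cost is $O(n\ell)$ in part (a) and $O(n^2)$ in part (b). Between two consecutive days the algorithm works on at most two epochs, which gives the bound for a single day. There are at most $R_0$ epochs, so all the extra work totals
$$N^{O(1)}\sqrt T\le T+N^{O(1)}.\qquad\square$$

## 7. The memory needed to follow UNIVERSAL

Theorem 2 bounds the wealth only from below. A two-sided guarantee is much more expensive.

**Theorem 9.** *Let $n$ be even and $T>24n^2$. Suppose that a randomized strategy reads the market once and, on every market, satisfies $U_t/2\le W_t\le2U_t$ for all $t\le T$ with probability at least $2/3$. Then it needs $\Omega(\min\{T/n^2,\,2^n/\sqrt n\})$ bits of memory.*

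**Proof.** We reduce from the indexing problem. Alice has bits $a_1,\dots,a_s$ and sends one message to Bob, who has an index $i$ and must output $a_i$ with probability $2/3$. This takes $\Omega(s)$ bits [11].

Let $q=16n$, and let $s$ be the smaller of $\binom n{n/2}$ and $\lfloor(T-1)/(q(n+1))\rfloor$. Fix distinct sets $I_1,\dots,I_s$ of $n/2$ stocks. Let $y_l$ be the indicator vector of the complement of $I_l$.

For each $l$, Alice plays $q$ days equal to $y_l$ if $a_l=1$, and $q$ days equal to $\mathbf 1$ otherwise. She sends the strategy's memory to Bob. For each $j\in I_i$, he plays $2sq$ days equal to the $j$th unit vector. This makes $t=sq(n+1)$ days. He then plays $y_i$. Extra days equal to $\mathbf 1$ bring the length to $T$ and affect no wealth.

Expand $P_t$ by labelling each day with a stock whose entry on that day is $1$. If $k_j$ days have label $j$, the resulting monomial has integral $(n-1)!\prod_jk_j!/(t+n-1)!$. Choose a labelling with probability proportional to $\prod_jk_j!$, and let $Y$ count the days labelled outside $I_i$. Then
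$$\frac{U_{t+1}}{U_t}=\frac{n/2+\mathbb EY}{t+n}.$$

If $a_i=1$, then $Y\ge q$, and this ratio exceeds $16n/(t+n)$.

Suppose $a_i=0$. Given all other labels, a day takes an allowed label $j$ with weight one plus the number of other days labelled $j$. Each of Alice's days allows some label in $I_i$, of weight at least $2sq$. The labels outside $I_i$ have total weight at most $n/2+Y$. Only Alice's $sq$ days contribute to $Y$, so
$$\mathbb EY\le sq\cdot\frac{n/2+\mathbb EY}{2sq}.$$
Thus $\mathbb EY\le n/2$, and the ratio is at most $n/(t+n)$.

With probability at least $2/3$, the return $p_{t+1}\cdot y_i=W_{t+1}/W_t$ is within a factor of $4$ of $U_{t+1}/U_t$. Bob learns $a_i$ by comparing it with $4n/(t+n)$. □

## 8. Practical considerations

The powers of $N$ were chosen to keep the proof short. They make the additive term $N^{O(1)}$ far too large for direct use. The bound of $\tilde O(n)$ operations per day is also an average over a long market, and a day that ends a block still calls the sampler.

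Theorem 2 counts real numbers, while Theorem 9 counts bits. The algorithm does not encode information in the digits of its numbers, but we have not analyzed rounding errors. Strictly speaking, the two theorems therefore concern different models.

## 9. Conclusions

For a known horizon and any market fixed in advance, a randomized investor can earn $1-\epsilon$ times UNIVERSAL's wealth with memory and daily time polynomial in $n$, $1/\epsilon$ and $\log T$. On long markets the total cost is within a logarithmic factor of the cost of reading the prices. The investor does not need to know UNIVERSAL's portfolio at all times. The markets on which that portfolio is expensive to follow are markets on which a small side bet beats it.

We do not know whether the additive term can be brought down to a low-degree polynomial, or whether the same guarantee can be obtained in polynomial time without randomness.
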